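# A Three-Halves Law for the Correction Gain of Exact MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact MUSIC performs $E$ corrected gradient updates per communication and scales the correction by a gain $\beta$. We ask how large $\beta$ may be. For quadratic objectives we find the exact threshold, which is of order $1/E$. For general smooth strongly convex objectives this order is wrong. On every connected undirected network, at every step size below $2/L$, and for all sufficiently large $E$, the threshold is the root of an explicit quadratic polynomial and is of order $E^{-3/2}$. Below it the method converges linearly on every problem. Above it the method fails to converge on a $C^\infty$ problem in at most five dimensions. We also give explicit conditions valid for every $E$, including conditions for convergence to the exact minimizer with two, three or four local updates.

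## I. Introduction and Motivation

Local updates reduce communication in distributed optimization, but they pull each agent toward its own minimizer. The exact MUSIC method of Wu, Liao, Ding and Xiao [1] counters this drift by adding the correction of exact diffusion after every local update. Repeating one correction $E$ times can overshoot, so the correction is multiplied by a gain $\beta\le1$. The authors observe a trade-off between $E$ and $\beta$, and they tune both by hand.

This paper determines that trade-off. The total correction in a round is proportional to $E\beta$, so one expects a condition $\beta=O(1/E)$. This is right for least squares, but not in general.

The reason is that $\beta<1$ also makes the stored correction leak. An agent therefore keeps moving within each round even in steady state, and it can meet $E$ different Hessians on its path. Informally, such steps can turn an error vector and turn it back at a relative cost of order $1/E$. While the vector is turned, the correction feeds it an amount of order $(E\beta)^2$. The two effects balance at $\beta\asymp E^{-3/2}$.

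### A. Related Work

**Exact methods.** For $E=\beta=1$, exact MUSIC is exact diffusion [2], or NIDS [3]. SCAFFOLD [4], ProxSkip [5] and Local Exact-Diffusion (LED) [6] combine corrections with local updates, and [7] studies how the topology affects the benefit of such updates. LED is the closest method. It coincides with exact MUSIC at gain one, but its stored correction does not leak at smaller gains. It is analyzed for gain $1/E$ and sufficiently small step sizes.

**The guarantee for exact MUSIC.** Theorem 2 of [1] states convergence to a neighborhood, assuming bounded gradients and bounded disagreement. With $b$ defined in Section II, its condition on the gain is
$$\beta\le(1-\eta^E)\Big(1-\frac{\beta\eta b}{1-\eta}\Big),\qquad \eta=\sqrt{1-\frac{2\alpha\mu L}{\mu+L}}.$$
This excludes $\beta=1$ and forces $\beta\to0$ as $\mu\to0$. Our conditions do not involve $\mu$, and we make neither boundedness assumption.

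**Uncorrected local updates.** Their worst-case bias on quadratics is computed in [8]. Charles and Rush [9] showed that several gradient steps on a nonquadratic function need not define a gradient field.

**Stability methods.** Our sufficient conditions follow the quadratic-constraint approach of [10], [11]. Comparing consecutive rounds, as we do in Theorem 4, is in the spirit of Zames–Falb multipliers [12]. The heavy-ball method is known to cycle at parameters that are stable on quadratics [10], [13], and [13] also builds cycles from roots of unity.

### B. Contributions and organization

- We find the exact stability region on heterogeneous quadratics (Theorem 1).
- For general objectives and every $E$, we give explicit conditions for convergence and for non-convergence (Theorems 2 and 3).
- Our main result is the exact threshold for all large $E$, which scales as $E^{-3/2}$ (Theorem 4).

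Section II describes the method. Sections III and IV treat quadratic and general objectives, and Section V concludes.

### C. Notations

Vectors stack the variables of all agents, and $\bar x$ is the orthogonal projection of $x$ onto the consensus subspace. Agents, rounds and local steps are indexed by $i$, $k$ and $s$, and $\mathrm i=\sqrt{-1}$. Positive constants $C$ and $\epsilon$ may depend on the problem and the parameters, but not on the initial state or the number of rounds.

## II. Preliminaries

A network of $N\ge2$ agents seeks the minimizer $x^*$ of $\sum_if_i$ over $\mathbb R^p$. Exact MUSIC starts with $v^0=x^0$ and iterates
$$v_i^{t+1}=x_i^t-\alpha\nabla f_i(x_i^t),\qquad x_i^{t+1}=v_i^{t+1}+\beta(x_i^{t^0}-v_i^{t^0}),$$
where $t^0=E\lfloor t/E\rfloor$. Whenever $E$ divides $t+1$, the vector $x^{t+1}$ is then multiplied by $Z=\frac12(I+W)\otimes I_p$.

**Assumption 1.** $W$ is symmetric and doubly stochastic, and its eigenvalue $1$ is simple.

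**Assumption 2.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex for some $\mu>0$. Moreover $0<\alpha<2/L$, $E\ge2$ and $0<\beta\le1$.

Set $B=I-Z$ and $b=\|B\|=(1-\lambda_{\min}(W))/2\in(0,1]$. With $x_k=x^{kE}$ and $c_k=x^{kE}-v^{kE}$, one round is
$$w_0=x_k,\qquad w_{s+1}=w_s-\alpha\nabla f(w_s)+\beta c_k,\qquad y_k=w_E,\tag{1}$$
$$x_{k+1}=Zy_k,\qquad c_{k+1}=\beta c_k-By_k.\tag{2}$$
Here $\nabla f$ stacks the local gradients. This defines a Lipschitz map $\mathcal F$ on the space of states $\xi=(x,c)$ with $\bar c=0$. For $\beta=1$, the state $x_i=x^*$, $c_i=\alpha\nabla f_i(x^*)$ is fixed. For $\beta<1$, fixed points are in general biased.

Fix $W,\alpha,L,E$. We call $\beta$ **safe** if, for every problem satisfying Assumption 2, all trajectories converge linearly to one fixed point. We call it **unsafe** if, for some such problem, the trajectory from $\xi_0=0$ has no limit.

## III. Exact MUSIC With Quadratic Objectives

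The quadratic case is governed by the condition
$$bE\beta\le(2-b)(1+\beta).\tag{3}$$

**Theorem 1.** If $\alpha\le1/L$ and (3) holds, then on every quadratic problem all trajectories converge linearly to one fixed point. If (3) fails, then $\beta$ is unsafe at every step size.

*Proof.* Let $H$ be the block diagonal Hessian, $M=(I-\alpha H)^E$ and $S=\sum_{j<E}(I-\alpha H)^j$. The joint eigenvalues of $M$ and $S$ are $q=r^E$ and $\sigma=\sum_{j<E}r^j$, with $r\in[0,1)$. Suppose that $(x,c)\ne0$ is an eigenvector of the linear part of $\mathcal F$, with eigenvalue $|z|\ge1$. Then
$$y=Mx+\beta Sc,\qquad zx=y-By,\qquad(z-\beta)c=-By.$$

If $z=\beta=1$, then $x=y$ is a consensus vector and $c=\alpha Hx$. Since $\bar c=0$, this forces $x=c=0$.

Otherwise put $g=By$. On each joint eigenspace we have $y=\gamma g$, where
$$\gamma=-\frac q{z-q}-\frac{\beta\sigma}{z+\beta q/z-\beta-q}.$$
Thus $g\ne0$. Also $g^*y=y^*By\ge\|g\|^2/b$, so some convex combination of the numbers $\gamma$ is real and at least $1/b$. We rule this out in three cases.

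- If $z$ is not real, every $\operatorname{Im}\gamma$ is nonzero and has the sign of $\operatorname{Im}z$, because $\beta q<|z|^2$.
- If $z\ge1$, every $\gamma$ is negative.
- If $z\le-1$, each $\gamma$ is largest at $z=-1$. Convexity of $j\mapsto r^j$ gives $2\sigma\le E(1+q)+1-q$. With $\kappa=\beta/(1+\beta)$, condition (3) then yields
$$\gamma\le\frac{q+\kappa\sigma}{1+q}\le\frac{1+\kappa E}2-\frac{(1-\kappa)(1-q)}{2(1+q)}<\frac1b.$$

Hence the spectral radius is below one.

Now let (3) fail. Take $p=1$ and $f_i(t)=\mu(t-\phi_i)^2/2$, where $B\phi=b\phi$ and $\phi\neq0$. Starting from zero, we get $c_k=-bu_k\phi$, where $u_{-1}=u_0=0$ and
$$u_{k+1}=\big(\beta+q(1-b)-\beta\sigma b\big)u_k-q(1-b)\beta u_{k-1}+1-q.$$
As $\mu\to0$, the value of the characteristic polynomial at $-1$ tends to $(2-b)(1+\beta)-bE\beta<0$. For small $\mu$ its roots therefore satisfy $z_1<-1$ and $|z_2|<1$. So $u_{k+1}-u_k=(1-q)(z_1^{k+1}-z_2^{k+1})/(z_1-z_2)$ is unbounded. ∎

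**Remark 1 (Full gain).** For $\beta=1$, condition (3) reads $E\le4/b-2$. The largest admissible $E$ is four exactly when $-1/3\le\lambda_{\min}(W)<-1/7$. This is consistent with the divergence for $E\ge5$ observed in [1], where the spectrum of $W$ is not reported.

## IV. Exact MUSIC With General Objectives

### A. Convergence analysis

#### 1) Additional notations

Let
$$\rho=\frac2{\alpha L}-1,\qquad m=1+(E-1)\beta,\qquad\Gamma=\frac{\beta^2E(E^2-1)}{12\rho},$$
and define the quadratic polynomial
$$h(\beta)=m\Big(1+\frac{2(1-b)(1-\beta)}b\Big)+\frac{\rho m^2}E-\Gamma.\tag{4}$$
The function $h(\beta)/\beta^2$ is strictly decreasing on $(0,1]$, and $h(0)>0$. Also $h(1)<0$ exactly when $E^2>1+12\rho(1+\rho)$. In that case $h$ has a unique root $\beta_E\in(0,1)$, at which it changes from positive to negative.

For each nonzero eigenvalue $\nu$ of $B$, put
$$\lambda=1-\nu,\qquad\delta=\lambda\beta,\qquad\theta=\lambda(1-\beta),\qquad T=\lambda+\beta-E\beta\nu,$$
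$$P(z)=z-T+\delta/z,\qquad Q(z)=z+\theta-\delta/z,$$
$$\Psi_\nu(z)=\operatorname{Re}\big(P(z)\overline{Q(z)}\big)+\frac\rho E|P(z)|^2-\Gamma\nu^2.$$
Since $P(1)=\nu m$ and $Q(1)=\nu+2\lambda(1-\beta)$, we have
$$\Psi_\nu(1)\ge\nu^2h(\beta),\quad\text{with equality for }\nu=b.\tag{5}$$

#### 2) Key lemmas

In this subsection $x,c,y,w_s$ denote differences between two runs of (1). Let $d_s$ be the corresponding difference of $\alpha\nabla f$. Cocoercivity of the gradient [14, Theorem 2.1.5] and strong convexity give
$$w_{s+1}=w_s-d_s+\beta c,\qquad2\langle d_s,w_s\rangle\ge(1+\rho)\|d_s\|^2,\qquad\|d_0\|\ge\alpha\mu\|x\|.\tag{6}$$
With $s_0=(E-1)/2$, define
$$D=\sum_{s<E}d_s=x+E\beta c-y,\qquad e_s=d_s-\frac DE-\frac\beta\rho(s-s_0)c,\tag{7}$$
$$R=\rho\sum_{s<E}\|e_s\|^2,\qquad J=-\langle D,x+y-\beta c\rangle+\frac\rho E\|D\|^2-\Gamma\|c\|^2.$$

**Lemma 1 (One round of local updates).** The recursion in (6) implies
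$$J+R=\sum_{s<E}\big[(1+\rho)\|d_s\|^2-2\langle d_s,w_s\rangle\big].\tag{8}$$
In particular, (6) implies $J+R\le0$.

*Proof.* Substitute $w_s=x+s\beta c-\sum_{r<s}d_r$. The right side of (8) becomes
$$-\langle D,2x+(E-1)\beta c-D\rangle+\rho\sum_s\|d_s\|^2-2\beta\sum_s(s-s_0)\langle d_s,c\rangle.$$
The first term equals $-\langle D,x+y-\beta c\rangle$. In the other two, separate the mean $D/E$ of the $d_s$ and complete the square, using $\sum_s(s-s_0)^2=E(E^2-1)/12$. ∎

Along a trajectory, $J_k$ splits over the eigenspaces of $B$. Its consensus part is
$$\|\bar x_{k+1}\|^2-\|\bar x_k\|^2+\frac\rho E\|\bar x_{k+1}-\bar x_k\|^2.\tag{9}$$
For the other parts, define $u_k$ by $c_k=-Bu_k$ and $\bar u_k=0$. On the eigenspace of $\nu>0$, and for $k\ge1$, equation (2) gives
$$y_k=u_{k+1}-\beta u_k,\qquad x_k=\lambda(u_k-\beta u_{k-1}),\qquad-D_k=u_{k+1}-Tu_k+\delta u_{k-1}.\tag{10}$$
The corresponding part of $J_k$ is
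$$J_k^\nu=\langle-D_k,\;u_{k+1}+\theta u_k-\delta u_{k-1}\rangle+\frac\rho E\|D_k\|^2-\Gamma\nu^2\|u_k\|^2.\tag{11}$$

**Lemma 2 (Fixed point).** If $h(\beta)>0$, then $\mathcal F$ has exactly one fixed point.

*Proof.* The tuples $(\xi,d_0,\dots,d_{E-1})$ satisfying (6) form a closed cone. Its slice $\|\xi\|=1$ is compact because $\|d_s\|\le\alpha L\|w_s\|$. Let $\xi^+$ be the next state given by (2).

Suppose that $\xi^+=\xi$. Then (9) vanishes, and (10) holds with constant $u$. By (5), $J\ge h(\beta)\|c\|^2$, so Lemma 1 gives $c=0$ and $R=0$. It follows in turn that $By=0$, $x=y$, $D=0$, $d_0=0$ and $x=0$.

By compactness, $\|\xi-\xi^+\|\ge\epsilon\|\xi\|$ on the cone. Hence the continuous map $I-\mathcal F$ is injective and has closed range. Its range is open by Brouwer's invariance of domain, so it is a bijection. ∎

From now on, differences are taken between a trajectory and this fixed point. Put
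$$G_k=R_k+\frac\rho E\|\bar x_{k+1}-\bar x_k\|^2.$$

**Lemma 3 (Summability).** If $\sum_{k\ge1}(\|u_k\|^2+G_k)\le C\|\xi_0\|^2$ for every $\xi_0$, then $\xi_k\to0$ linearly.

*Proof.* By (10) and $\bar D_k=\bar x_k-\bar x_{k+1}$, the sum $\sum_{k\ge1}\|D_k\|^2$ obeys a bound of the same form. By (7), so does the sum of $\|d_0\|^2$ over the rounds. By (6), so does $\sum_k\|x_k\|^2$. Thus $\sum_{k\ge0}\|\xi_k\|^2\le C\|\xi_0\|^2$.

Restarting at round $n$ shows that the tails $V_n=\sum_{k\ge n}\|\xi_k\|^2$ satisfy $V_n\le C(V_n-V_{n+1})$. They therefore decay geometrically. ∎

We can now give a sufficient condition valid for every $E$.

**Theorem 2.** Suppose that (3) holds strictly and that $\Psi_\nu>0$ on the unit circle for every nonzero eigenvalue $\nu$ of $B$. Then $\beta$ is safe.

*Proof.* A fixed point exists by (5) and Lemma 2. Fix $\nu$ and $K\ge1$. Both roots of $z^2-Tz+\delta$ lie inside the unit disk, because $0\le\delta<1$ and
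$$1-T+\delta=\nu m>0,\qquad1+T+\delta=(2-\nu)(1+\beta)-E\beta\nu>0.$$
On the eigenspace of $\nu$, keep $u_0,\dots,u_{K+1}$. Extend this sequence by zero to negative indices, and by the rule $D_k=0$ for $k>K$. The extension is square summable, so Parseval's identity applied to (11) gives
$$\sum_{k\in\mathbb Z}J_k^\nu\ge\Big(\min_{|z|=1}\Psi_\nu(z)\Big)\sum_k\|u_k\|^2.$$
The terms with $k>K$ are nonpositive, and those with $k\le0$ total at most $C\|\xi_0\|^2$. Hence
$$\sum_{k=1}^KJ_k^\nu\ge\epsilon\sum_{k=1}^K\|u_k\|^2-C\|\xi_0\|^2.$$
Add these bounds over $\nu$, include (9), and use $J_k+R_k\le0$. Letting $K\to\infty$ gives the hypothesis of Lemma 3. ∎

**Corollary 1.**

(a) For $\beta=1$, all agents converge linearly to $x^*$ whenever
$$\frac{Eb}{2-b}<2-\frac{E^2+2}{12\rho}.$$

(b) A gain is safe whenever $\beta\le\frac12$, $bE\beta\le\frac12$ and $b\beta^2E^3\le\frac34\rho m$.

*Proof.* In both cases (3) is strict. Put
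$$\tau=\frac T{1+\delta}=1-\frac{\nu m}{1+\delta},\qquad\omega=\frac{(E-1)(1-\delta)-2\lambda}{1+\delta}.$$
On the unit circle, direct expansion gives
$$\operatorname{Re}(P\overline Q)=\nu m(1-\delta)(1+\tau)+\beta\nu\omega\operatorname{Re}P.$$
Use $|P|\ge|\operatorname{Re}P|$ and minimize over $\operatorname{Re}P$ to obtain
$$\Psi_\nu\ge\nu m(1-\delta)(1+\tau)-\frac{\beta^2\nu^2E(E^2-1+3\omega^2)}{12\rho}.$$

In case (a), $\omega=-\tau\in(-1,1)$. The right side is then at least $E\nu^2\big[2-\frac{E\nu}{2-\nu}-\frac{E^2+2}{12\rho}\big]>0$.

In case (b), $1-\delta\ge\frac12$, $1+\tau\ge\frac12$ and $-1\le\omega\le E-1$. The right side then exceeds $\nu m/4-\beta^2\nu^2E^3/(3\rho)\ge0$. ∎

### B. Non-convergence analysis

Lemma 1 uses only the sum of the cocoercivity inequalities over agents and steps. We now show that nothing is lost near $z=1$: a large consensus component can distribute any total surplus among the individual inequalities.

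For complex $z$ near $1$, let $\mathbf P(z)=(z-\beta)I-(1-\beta/z)Z+E\beta B$. Suppose that complex vectors satisfy
$$x=(1-\beta/z)Zu,\qquad c=-Bu,\qquad\sum_sd_s=-\mathbf P(z)u.\tag{12}$$
Then the recursion in (6) gives $y=(z-\beta)u$, and (2) maps $(x,c)$ to $z(x,c)$.

**Lemma 4 (Rotating solution).** Let $\beta<1$ and $h(\beta)<0$. For every $z$ sufficiently close to $1$, system (12) has a solution with entries in $\mathbb C^2$ such that $x\ne0$ and
$$d_{i,s}=\frac{\alpha L}2(I+A_{i,s})w_{i,s}$$
for some Hermitian matrices with $\|A_{i,s}\|<1$.

*Proof.* We specify the two coordinates separately. For the first, let $u$ be a real unit eigenvector of $B$ with eigenvalue $b$. For a real parameter $\kappa$, take
$$d_s=-\frac{\mathbf P(z)u}E+(1+\mathrm i\kappa)\frac\beta\rho(s-s_0)c.$$
For the second, take $X>0$ and a complex array $(\varepsilon_{i,s})$ whose entries sum to zero. Set
$$d_s=\frac{X(1-z)}E\mathbf 1+\frac{\varepsilon_s}X,\qquad u=\frac X{1-\beta/z}\mathbf 1-\frac1X\mathbf P(z)^{-1}\sum_s\varepsilon_s.$$
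The inverse is taken on $\mathbf 1^\perp$, where it exists near $z=1$ because $\mathbf P(1)=mB$. Both coordinates satisfy (12), and the second coordinate of $x$ has network average $X$.

We want every number
$$F_{i,s}=w_{i,s}^*d_{i,s}-\|d_{i,s}\|^2/(\alpha L)$$
to be real and positive. At $z=1$, the second coordinate of $w_{i,s}$ equals $X$ plus $X^{-1}$ times a linear function of $\varepsilon$. Therefore
$$F_{i,s}=F^{(1)}_{i,s}(\kappa)+\varepsilon_{i,s}+X^{-2}\Pi_{i,s}(\varepsilon),\tag{13}$$
where $F^{(1)}$ comes from the first coordinate, and $\Pi$ is quadratic in the real and imaginary parts of $\varepsilon$ and independent of $X$.

For $\kappa=0$ the first coordinate is real and has $R=0$. By (5) and (8),
$$\sum_{i,s}F^{(1)}_{i,s}(0)=-\frac{b^2h(\beta)}2>0.$$
Expanding $w_s$ and using $\sum_{r<s}(s-r)=E(E^2-1)/6$ also gives
$$\operatorname{Im}\sum_{i,s}F^{(1)}_{i,s}(\kappa)=-\kappa\,\frac{\beta b^2E(E^2-1)}{12\rho}\Big(\frac{2m}E-\beta\Big).\tag{14}$$
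The coefficient of $\kappa$ is nonzero, since $m\ge E\beta$.

Choose $\operatorname{Re}\varepsilon$ so that all the numbers $F^{(1)}_{i,s}(0)+\operatorname{Re}\varepsilon_{i,s}$ equal their positive average. At $z=1$, $\kappa=0$ and $\operatorname{Im}\varepsilon=0$, every $F_{i,s}$ is then real and positive for large $X$.

The map $(\operatorname{Im}\varepsilon,\kappa)\mapsto(\operatorname{Im}F_{i,s})$ acts between real spaces of dimension $NE$. By (13) and (14), its Jacobian at this point is invertible for large $X$. Fix such an $X$. For each $z$ near $1$, the implicit function theorem provides parameters for which all $F_{i,s}$ are real and positive.

Finally, omit the indices and put $w'=2d/(\alpha L)-w$. Since $F$ is real and positive, $w^*w'$ is real and $\|w'\|<\|w\|$. A Hermitian reflection scaled by $\|w'\|/\|w\|$ therefore maps $w$ to $w'$. Take this matrix as $A$. ∎

It remains to produce these $E$ different matrices from one objective per agent, and to reach the rotation from the standard initialization.

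**Theorem 3.** If $\beta<1$ and $h(\beta)<0$, then $\beta$ is unsafe. If (3) also holds, there are $C^\infty$ objectives on $\mathbb R^5$ for which the states from $\xi_0=0$ approach a nonconstant periodic orbit.

*Proof.* By Theorem 1 we may assume (3). Apply Lemma 4 with $z=e^{2\pi\mathrm i/n}$ and $n$ large, and let $u$ and $\hat\xi$ be the resulting vector and state. Identify $\mathbb C^2$ with $\mathbb R^4$, so that each $A_{i,s}$ is real symmetric. Write points as $(t,\zeta)\in\mathbb R\times\mathbb R^4$. The coordinate $t$ will act as a clock that identifies the local step.

*Step 1: the clock.* Consider the scalar objectives $\frac L4(t-a_i)^2$, and put $r=1-\alpha L/2\in(0,1)$. Choose $y\in\mathbb R^N$ such that $By$ has no zero entry. The output of agent $i$ in (1) is affine in $a_i$ with slope $1-r^E\ne0$. We can thus choose the $a_i$ so that the state $(Zy,-By/(1-\beta))$ has output $y$, which makes it a fixed point.

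Let $t^*_{i,s}$ be its local iterates. Their increments form a geometric sequence with ratio $r$ and sum $(By)_i\ne0$. So these points are distinct for each agent. By Theorem 1, applied with smoothness constant $L/2$, the local iterates $t^k_{i,s}$ of every trajectory converge to $t^*_{i,s}$.

Start from $(t_0\mathbf 1,0)$. The dependence of $t^k_{i,s}$ on $t_0$ is the term $t_0r^{kE+s}$. Hence, for all but countably many $t_0$, the points $t^k_{i,s}$ with $k\ge0$ and $s<E$ are distinct for each agent and differ from its limit points. Fix such a $t_0$ and translate the coordinate so that $t_0=0$.

*Step 2: the Hessians.* Define
$$f_i^0(t,\zeta)=\frac L4\Big[(t-a_i)^2+\|\zeta\|^2+\sum_{s<E}\chi\big(\|(t-t^*_{i,s},\zeta)\|\big)\,\zeta^TA_{i,s}\zeta\Big].$$
Here $\chi(\ell)=\chi_0(\varsigma\log(\ell/\ell_0))$ and $\chi(0)=1$. The function $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $(-\infty,-1]$ and vanishes on $[0,\infty)$. Take $\ell_0$ small enough that the $E$ supports are disjoint.

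We have $|\ell\chi'|+|\ell^2\chi''|=O(\varsigma)$ as $\varsigma\downarrow0$. On each support, the Hessian is therefore
$$\frac L2\big[I+\chi\operatorname{diag}(0,A_{i,s})\big]+O(\varsigma).$$
For small $\varsigma$, all Hessian eigenvalues lie in a compact subset of $(0,L)$. The added terms have zero gradient on the axis $\zeta=0$, so they leave the clock trajectory unchanged.

*Step 3: starting the rotation.* Choose $K$ so that, for all $k\ge K$, the distance $|t^k_{i,s}-t^*_{i,s}|$ is at most half the radius on which $\chi=1$. Put
$$f_i=f_i^0+\sum_{k\in\{K,K+1\}}\psi\big(\|(t-t^k_{i,E-1},\zeta)\|\big)\langle g_i^k,\zeta\rangle.$$
The smooth cutoff $\psi$ equals one near zero. By Step 1, its support can be made so small that each new term vanishes near every other clock value visited by agent $i$.

Before round $K$ we have $\zeta=0$. From then on, as long as $\zeta$ is small, all cutoffs are locally constant at the iterates. The clock is then unaffected, and $\zeta$ follows the linear updates of Lemma 4. The only exceptions are the extra terms $-\alpha g_i^k$ in the last steps of rounds $K$ and $K+1$.

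For small $\eta>0$, choose these terms so that the $\zeta$-outputs of the two rounds are $\eta u$ and $\eta(z-\beta)u$. By (2), the $\zeta$-state at round $K+2$ is $\eta z\hat\xi$. Every later round multiplies it by $z$.

All the vectors $g_i^k$ and all $\zeta$-iterates are $O(\eta)$, uniformly in time. For small $\eta$ the description above is therefore valid forever, and each $f_i$ satisfies Assumption 2. The clock converges while the $\zeta$-state has period $n$. ∎

### C. The exact threshold

Theorem 2 tests the whole unit circle, whereas Theorem 3 tests only $z=1$. To close the gap, we use the fact that consecutive rounds involve the same objectives.

**Theorem 4.** Fix $W$ and $\alpha L\in(0,2)$. There is an $E_0$ such that, for all $E\ge E_0$, every $\beta<\beta_E$ is safe and every $\beta\in(\beta_E,1]$ is unsafe. Moreover,
$$\boxed{\;\beta_E=\sqrt{12\Big(\frac2{\alpha L}-1\Big)\frac{2-b}b}\;E^{-3/2}\,\big(1+O(E^{-1/2})\big).\;}\tag{15}$$

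*Proof.* Constants in $O(\cdot)$ depend only on $W$ and $\alpha L$. For bounded $a$,
$$h(aE^{-3/2})=\frac{2-b}b-\frac{a^2}{12\rho}+O(E^{-1/2}).$$
Since $h$ changes sign only once on $(0,1]$, this proves (15). Theorem 3 covers $\beta_E<\beta<1$, and Theorem 1 covers $\beta=1$ for large $E$.

Now let $\beta<\beta_E$. Then $E\beta=O(E^{-1/2})$, and Lemma 2 provides a fixed point. The coefficients of the quadratic form (11) are within $O(E^{-1/2})$ of those of
$$\|u_{k+1}\|^2-(\lambda^2+\Gamma\nu^2)\|u_k\|^2.$$
If $\Gamma\le\frac12$, then $\Psi_\nu\ge\nu/2-O(E^{-1/2})$ on the unit circle, and Theorem 2 applies. Assume therefore that $\Gamma>\frac12$, and put $U_k=\|u_{k+1}-u_k\|^2$.

*Step 1: any deficit is small and involves only increments.* In (11), write each mixed product as $\frac12(\|u_j\|^2+\|u_l\|^2-\|u_j-u_l\|^2)$. On the eigenspace of $\nu$ this gives
$$J_k^\nu\ge a_+\|u_{k+1}\|^2+a_0\|u_k\|^2+a_-\|u_{k-1}\|^2-O(E^{-1/2})(U_k+U_{k-1}).$$
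Here $a_+=1+O(E^{-1/2})$ and $a_-=O(E^{-1/2})$. Evaluating the form on constant sequences shows that $a_++a_0+a_-=\Psi_\nu(1)>0$ exactly.

Sum $J_k+R_k\le0$ over $1\le k\le K$. Use (9), and bound the terminal term with coefficient $a_-$ through $\|u_K\|^2\le2\|u_{K+1}\|^2+2U_K$. For large $E$ we obtain
$$\frac12\|u_{K+1}\|^2+\epsilon\sum_{k=1}^K\|u_k\|^2+\sum_{k=1}^KG_k\le O(E^{-1/2})\sum_{k=1}^KU_k+C\|\xi_0\|^2,\tag{16}$$
where $\epsilon=\min_\nu\Psi_\nu(1)$.

*Step 2: the terms $G_k$ control the increments.* Let $j=\lfloor E/2\rfloor$. Summing (7) gives
$$w_j=\Big(1-\frac jE\Big)x+\frac jEy+\frac{\beta j(E-j)}{2\rho}c-\sum_{s<j}e_s.$$
Let $\Delta$ denote the difference between rounds $k+1$ and $k$, in which the fixed point cancels. The map $I-\alpha\nabla f$ is nonexpansive, so $\|\Delta w_j\|\le\|\Delta x\|+j\beta\|\Delta c\|$. Consequently,
$$\Big(\frac{\beta j(E-j)}{2\rho}-j\beta\Big)\|\Delta c\|\le2\|\Delta x\|+\|\Delta y\|+\sqrt{\frac E\rho(R_k+R_{k+1})}.$$
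For large $E$ the coefficient on the left is positive, and its square is $(1+O(1/E))\,3\Gamma E/(16\rho)\ge E/(16\rho)$. Also $U_k=O(\|\Delta c\|^2)$. By (10) and the definition of $G_k$,
$$\|\Delta x\|^2+\|\Delta y\|^2\le\frac E\rho(G_k+G_{k+1})+4(U_{k-1}+U_k+U_{k+1}).$$
For $k\ge1$ we thus have
$$U_k\le O(1)(G_k+G_{k+1})+O(1/E)(U_{k-1}+U_k+U_{k+1}).$$
Sum over $1\le k<K$ and absorb the small terms to get
$$\sum_{k=1}^KU_k\le O(1)\Big(U_K+\sum_{k=1}^KG_k\Big)+C\|\xi_0\|^2.\tag{17}$$

*Step 3: absorption.* For $K\ge2$, add (16) for $K$ and $K-1$. Using (17) and $U_K\le2\|u_{K+1}\|^2+2\|u_K\|^2$, we find
$$\frac{U_K}4+\epsilon\sum_{k=1}^K\|u_k\|^2+\sum_{k=1}^KG_k\le O(E^{-1/2})\Big(U_K+\sum_{k=1}^KG_k\Big)+C\|\xi_0\|^2.$$
Choose $E_0$ so that the factor $O(E^{-1/2})$ is at most $1/8$. This choice does not depend on $\epsilon$, $\beta$ or the objectives. Lemma 3 completes the proof. ∎

### D. Discussion

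#### 1) Amount of correction

At a fixed point, (1) and (2) give $\alpha\sum_s\nabla f(w_s)=mc$. The total correction $E\beta c$ therefore cancels the fraction $E\beta/m$ of the local gradient steps. At the quadratic threshold this fraction tends to $1-b/2\ge1/2$ as $E\to\infty$. For safe gains it is $O(E^{-1/2})$. So, at a fixed step size, a long local loop can be safe only if it corrects a vanishing share of the drift.

#### 2) Choices of $E$ and $\beta$

For every $E$, a safe gain $\beta<1$ satisfies
$$bE\beta\le4\qquad\text{and}\qquad b\beta^2E^3\le96\rho m.$$
Indeed, (3) gives $bE\beta\le bm\le4$, which implies both bounds when $\rho>E$. When $\rho\le E$, the condition $h\ge0$ gives $\Gamma\le6m/b$, and $\Gamma\ge\beta^2E^3/(16\rho)$. For $\beta\le1/2$, Corollary 1(b) is thus tight up to absolute constants.

At the largest step size in [1], $\alpha=1/(2L)$, we have $\rho=3$, and $h(1)<0$ exactly for $E\ge13$. From that point on, gains just below one are unsafe on every network, however small $b$ is.

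#### 3) Numerical values

The following values are computed from the formulas above with $\alpha=1/(2L)$. For $b=2/3$ and $E=1000$, quadratics tolerate gains up to about $2.0\times10^{-3}$, while every gain above $\beta_E\approx3.1\times10^{-4}$ is unsafe. For $\beta=1$, linear convergence to $x^*$ holds in these ranges.

| $E$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| All quadratics (necessary and sufficient) | $b\le1$ | $b\le4/5$ | $b\le2/3$ | $b\le4/7$ |
| All objectives (sufficient) | $b<22/23$ | $b<122/169$ | $b<6/11$ | $b<2/5$ |

## V. Conclusion and future work

The admissible gain of exact MUSIC is of order $1/E$ on quadratics and of order $E^{-3/2}$ on smooth strongly convex problems. For long local loops the threshold is exactly the root of (4), so a gain tuned on least squares can be too large by an unbounded factor. We have not treated the boundary value $\beta=\beta_E$, made $E_0$ explicit, or optimized the linear rate. The exact safe region for moderate $E$ also remains open.
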